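\documentclass{article}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\oV}{\overline{V}}
\newcommand{\uV}{\underline{V}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Regularized Decomposition of Multistage Stochastic Programs\\ with Non--Vanishing Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quadratically regularized stochastic dual dynamic programming for multistage problems with Markov uncertainty. Existing convergence theorems for this method require penalty coefficients that tend to zero. We give a necessary and sufficient condition on the coefficients for the method to solve every linear problem in finitely many iterations with probability one. Constant coefficients satisfy it, and so do all coefficients that grow more slowly than the logarithm of the iteration count. Logarithmic growth does not. The same condition characterizes asymptotic convergence on convex problems with Lipschitz data. Moreover, every positive constant coefficient yields an iteration bound that is independent of the dimension of the resource state, whereas no summable sequence of coefficients does.
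\end{abstract}

\section{Introduction}
Planning problems in power systems, logistics and finance are often written as multistage stochastic programs. We consider models in which
\begin{enumerate*}[label=\itshape\roman*\upshape)]
\item the horizon is finite;
\item the exogenous information is a Markov chain with finitely many states;
\item the resource state passed from one stage to the next may have a very large dimension.
\end{enumerate*}

The standard method for such models is Stochastic Dual Dynamic Programming (SDDP), due to Pereira and Pinto \cite{PP}. Asamov and Powell \cite{AP} accelerated it by adding a quadratic penalty to the forward pass. The penalty has coefficient $\varrho^k$ at iteration $k$ and is centered at the resource state visited in the previous iteration. Their main theorem states that the method solves a linear problem in finitely many iterations with probability one, provided that $\varrho^k\to0$.

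Thus the guarantee rests on the regularization being switched off in the limit. Proximal methods for deterministic problems need no such assumption. The difficulty here is that all scenarios share one center, so the penalty usually pulls the decision towards a state that was chosen for another scenario. With a fixed coefficient, this bias never disappears. We show that the method converges nevertheless, and we determine exactly how large the penalty may be.

Our contributions are as follows:
\begin{enumerate*}[label=\itshape\roman*\upshape)]
\item We replace the hypothesis $\varrho^k\to0$ by a condition that is necessary and sufficient for finite convergence of the unchanged algorithm (Theorem~\ref{t:main}). For nondecreasing coefficients it reads $\liminf_k\varrho^k/\log k=0$;
\item For coefficients between two positive constants, we exhibit an optimal policy and bound the expected time needed to find it (Theorem~\ref{t:bounded});
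\item We show that the same condition governs convergence on convex problems (Theorem~\ref{t:convex});
\item We prove that constant coefficients give iteration bounds that do not depend on the dimension, without strong convexity (Theorem~\ref{t:free}). No such bound holds for the geometric coefficients used in \cite{AP}, or for any other summable sequence (Theorem~\ref{t:summable}).
\end{enumerate*}

\section{Literature Review}
Finite convergence of SDDP on linear problems was established by Philpott and Guan \cite{PG} and Shapiro \cite{Sh}. The convex case was treated by Girardeau, Lecl\`ere and Philpott \cite{GLP}. Regularized decomposition goes back to Ruszczy\'nski \cite{Ru}, and its multistage versions, such as that of Sen and Zhou \cite{SZ}, keep separate incumbents at the nodes of a scenario tree.

Asamov and Powell \cite{AP} introduced the shared incumbent. Guigues, Lejeune and Tekaya \cite{GLT} extended their method to convex problems and general centers, again with coefficients that tend to zero. Van Ackooij, de Oliveira and Song \cite{AOS} proposed a different stabilization based on level sets. The general analyses of Forcier and Lecl\`ere \cite{FL} and Lecl\`ere \cite{Le} allow an inexact forward pass, but its error is added to the final accuracy. We know of no earlier proof of exact convergence for the method of \cite{AP} with coefficients bounded away from zero.

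The complexity bounds of Lan \cite{Lan}, Zhang and Sun \cite{ZS} and Lecl\`ere \cite{Le} are exponential in the dimension. Two recent papers avoid this dependence; we quote them for $T+1$ stages and accuracy $\epsilon$. Barros, Guigues, Liang and Monteiro \cite{BGLM} treat deterministic problems. They handle merely convex ones by perturbing the costs and penalizing the constraints, which takes $O(\epsilon^{-4(2^T-1)}\log\epsilon^{-1})$ iterations. Barros and Guigues \cite{BG} treat a modified SDDP for strongly convex, stagewise independent problems. Their bound is of order $p^{-n}$, where $p$ is the least probability of a scenario and $n=O(\epsilon^{-(2^T-1)}\log\epsilon^{-1})$. Under somewhat different Lipschitz assumptions, Theorem~\ref{t:free} gives a bound of the same form with $n=O(\epsilon^{-2T})$ for tuned penalties. It covers linear costs, hard constraints and Markov uncertainty, and the problem is not perturbed.

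We borrow several tools. Lemma~\ref{l:gap} is the gap identity of Efroni et al.\ \cite{EMGM} and Lecl\`ere \cite{Le}. Finite termination of the proximal point method on polyhedral functions is classical (Rockafellar \cite{Ro}, Ferris \cite{Fe}), and the estimate in Lemma~\ref{l:settle} is of the type given by G\"uler \cite{Gu}. Waiting for a favorable run of samples is also the mechanism behind the bound in \cite{BG}. The nested time scales in Theorem~\ref{t:free}(b) follow the idea of Lan and Zhou \cite{LZ}, who obtained a dimension--free bound of the same order in $\epsilon$ for a stochastic approximation method.

\section{Problem Formulation}
Let $T\ge1$, and let $\omega_0,\dots,\omega_T$ be a Markov chain with finite state sets $\Omega_t$ and deterministic $\omega_0$. The data $(A_t,B_t,b_t,c_t)$ and the post--decision information state $I_t$ are functions of $\omega_t$. Given the history $\omega_{[t]}=(\omega_0,\dots,\omega_t)$, the law of $\omega_{t+1}$ is $\Pb(\cdot|I_t)$. We call the outcomes of positive conditional probability \emph{successors}. Stagewise independence is the case of one information state per stage. We let $\Omega$ be the set of paths of positive probability, and put
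\[
p=\min_{\omega\in\Omega}\Pb(\omega),\qquad N=\max_t|\Omega_t|.
\]

We follow the notation of \cite{AP}, but omit the superscript on post--decision states. The resource state is $R_t=B_tx_t$, with $R_{-1}=0$, and the feasible set at stage $t$ is
\[
\Xc_t(R_{t-1},\omega_t)=\{x\ge0:\ R_{t-1}+A_tx=b_t\}.
\]
Let $\Rc_{-1}=\{0\}$. Let $\Rc_t$ consist of all $B_tx$ with $x\in\Xc_t(R,\omega_t)$, $R\in\Rc_{t-1}$ and $\omega_t\in\Omega_t$. Throughout, we assume that these feasible sets are nonempty and bounded, so that each $\Rc_t$ is compact.

\begin{definition}
A policy $\pi$ assigns to each $\omega\in\Omega$ feasible decisions $x_0,\dots,x_T$ such that $x_t$ depends only on $\omega_{[t]}$. Its cost is $J(\pi)=\E\sum_{t=0}^T\langle c_t,x_t\rangle$, and $v^*=\min_\pi J(\pi)$.
\end{definition}

The optimal value functions are given by $V_T^*=0$ and
\begin{align*}
\uV_t^*(R,\omega_t)&=\min_{x\in\Xc_t(R,\omega_t)}\big\{\langle c_t,x\rangle+V_t^*(B_tx,I_t)\big\},\\
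V_{t-1}^*(R,I)&=\sum_{\omega_t}\Pb(\omega_t|I)\,\uV_t^*(R,\omega_t).
\end{align*}
In particular, $v^*=\uV_0^*(0,\omega_0)$.

\section{Stochastic Dual Dynamic Programming}
After iteration $k\ge0$, the method holds approximations $\oV_t^k$ of $V_t^*$, with $\oV_T^k=0$. They define
\begin{align*}
\uV_t^k(R,\omega_t)&=\min_{x\in\Xc_t(R,\omega_t)}\big\{\langle c_t,x\rangle+\oV_t^k(B_tx,I_t)\big\},\\
U_{t-1}^k(R,I)&=\sum_{\omega_t}\Pb(\omega_t|I)\,\uV_t^k(R,\omega_t).
\end{align*}
We write $\uV_0^k$ for the lower bound $\uV_0^k(0,\omega_0)$.

The forward pass supplies trial points $R_t^k$. For $t=T-1,\dots,0$ and every information state $I$, the backward pass uses optimal dual solutions to build an affine minorant $h_t^k(\cdot,I)$ of $U_t^k(\cdot,I)$ that is exact at $R_t^k$. It then sets $\oV_t^k=\max\{\oV_t^{k-1},h_t^k\}$, where $\oV_t^{-1}=-\infty$. Since $U_t^k$ is nondecreasing in $k$, backward induction gives
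\begin{equation}\label{eq:basic}
\oV_t^{k-1}\le\oV_t^k\le U_t^k\le V_t^*\quad\text{on }\Rc_t,\qquad
\oV_t^k(R_t^k,I)=U_t^k(R_t^k,I)\quad\text{for all }I.
\end{equation}
These relations remain true if we discard a cut that does not raise $\oV_t^{k-1}(\cdot,I)$ at $R_t^k$.

\begin{lemma}\label{l:finite}
The approximations change in only finitely many iterations if either
\begin{enumerate}[label=(\alph*)]
\item basic dual solutions are used, in which case all cuts belong to a finite set that depends only on the problem \cite{PG,Sh}; or
\item arbitrary optimal dual solutions are used, and cuts that do not raise the approximation at the trial point are discarded.
\end{enumerate}
\end{lemma}
\begin{proof}
We use backward induction. In case (a), there are finitely many possible collections of cuts at stage $t+1$. For each of them, the dual feasible sets at stage $t+1$ do not depend on $R$. A cut at stage $t$ is determined by $I$ and one basic solution per outcome, so there are finitely many.

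In case (b), once $\oV_{t+1}$ has stopped changing, $U_t(\cdot,I)$ is a fixed polyhedral function. A stored cut supports its epigraph at the point above $R_t^k$, so it is exact on the smallest face containing that point. No later stored cut can correspond to the same face, and there are finitely many faces.
\end{proof}

Given the approximations of iteration $k$ and a policy with decisions $x_t$ and states $R_t$, we define
\begin{align*}
g_t&=\langle c_t,x_t\rangle+\oV_t^k(R_t,I_t)-\uV_t^k(R_{t-1},\omega_t)\ge0,\\
r_t&=U_t^k(R_t,I_t)-\oV_t^k(R_t,I_t)\ge0.
\end{align*}
A decision is \emph{greedy} if $g_t=0$, and a policy is greedy if all its decisions are. We call $r_t$ the \emph{residual}.

\begin{lemma}[\cite{EMGM,Le}]\label{l:gap}
Every policy satisfies $J(\pi)-\uV_0^k=\E\big[\sum_{t=0}^Tg_t+\sum_{t=0}^{T-1}r_t\big]$.
\end{lemma}
\begin{proof}
Since $R_t$ is determined by $\omega_{[t]}$, we have $\E\,\uV_{t+1}^k(R_t,\omega_{t+1})=\E\,U_t^k(R_t,I_t)$. The sum therefore telescopes.
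\end{proof}

\begin{definition}
The approximations of iteration $k$ are optimal if $\uV_0^k=v^*$.
\end{definition}

The definition in \cite{AP} asks that $\uV_t^k=\uV_t^*$ along every sample path, and its case $t=0$ is ours. Conversely, suppose that $\uV_0^k=v^*$ and let $\pi$ be any optimal policy. By Lemma~\ref{l:gap}, all $g_t$ and $r_t$ vanish. Backward induction then shows that $\uV_t^k(R_{t-1},\omega_t)$ is the expected remaining cost of $\pi$, which is $\uV_t^*(R_{t-1},\omega_t)$. Hence the two definitions agree along every optimal policy.

\section{Quadratic Regularization}
Fix matrices $Q_t\succeq0$ and deterministic coefficients $\varrho^k\ge0$, $k\ge1$. For $k\ge1$ and $t<T$, the regularized forward pass solves
\begin{equation}\label{eq:forward}
\min_{x\in\Xc_t(R_{t-1}^k,\omega_t^k)}\Big\{\langle c_t,x\rangle+\oV_t^{k-1}(B_tx,I_t^k)+\frac{\varrho^k}{2}\big\|Q_t^{1/2}(B_tx-R_t^{k-1})\big\|^2\Big\}.
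\end{equation}
Algorithm~\ref{a:1} is the Markov method of \cite{AP}. It contains their stagewise independent method as a special case.

\begin{algorithm}[h]
\caption{Regularized SDDP of Asamov and Powell}\label{a:1}
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE Draw a path $\omega^k$ with law $\Pb$, independently of the past.
\FOR{$t=0,\dots,T$}
\STATE If $k=0$ or $t=T$, let $x_t^k$ minimize $\langle c_t,x\rangle$ over $\Xc_t(R_{t-1}^k,\omega_t^k)$.
\STATE Otherwise let $x_t^k$ solve \eqref{eq:forward}. In both cases set $R_t^k\gets B_tx_t^k$.
\ENDFOR
\STATE For $t=T-1,\dots,0$, update $\oV_t$ by the cuts at $R_t^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We always assume that the solver is deterministic, and that $x_t^k$ depends on the current path only through $\omega_{[t]}^k$. We say that \emph{ties are consistent} if, at each stage $t<T$ with singular $Q_t$, the minimizer is selected by a fixed rule that depends only on the set of minimizers. The lexicographic rule is an example. Nothing is required when all $Q_t$ are positive definite.

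Let $\lambda_k=1/\varrho^k\in(0,\infty]$. The \emph{window} $(a,b]$ consists of iterations $a+1,\dots,b$, and its \emph{mass} is $\lambda_{a+1}+\dots+\lambda_b$. We put
\[
\ell_k(M)=\min\{\ell\ge1:\ (k,k+\ell]\text{ has mass at least }M\},
\]
with $\min\emptyset=\infty$ and $q^\infty=0$ for $q\in(0,1)$.

\begin{definition}
The sequence $\{\varrho^k\}$ is admissible if
\begin{equation}\label{eq:adm}
\sum_{k\ge0}q^{\ell_k(M)}=\infty\qquad\text{for all }M>0\text{ and }q\in(0,1).
\end{equation}
\end{definition}

\begin{lemma}\label{l:log}
A sequence is admissible if $\liminf_k\varrho^k=0$, or if $\liminf_K(\max_{k\le K}\varrho^k)/\log K=0$. In particular, this holds if $\varrho^k=o(\log k)$. A sequence is not admissible if $\liminf_k\varrho^k/\log k>0$.
\end{lemma}
\begin{proof}
In the first case, $\ell_k(M)=1$ infinitely often. In the second case, for every $\theta>0$ there are arbitrarily large $K$ with $\varrho^j\le\theta\log K$ for all $j\le K$. Then $\ell_k(M)\le M\theta\log K+1$ for $k\le K/2$. Hence the series is at least $\frac q2K^{1-M\theta\log(1/q)}$, which is unbounded in $K$ if $\theta$ is small.

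Finally, if $\varrho^k\ge c\log k$ for large $k$, then $\ell_k(M)\ge Mc\log k$ for large $k$. The series then converges for $q=\exp(-1)$ and $M=2/c$.
\end{proof}

Condition \eqref{eq:adm} ensures that any prescribed pattern of samples keeps occurring in windows of any given mass.

\begin{lemma}\label{l:runs}
Let $\Kc$ be a set of iterations, and let $\ell_k\ge1$, $k\in\Kc$, be integers with $\sum_{k\in\Kc}(p/2)^{\ell_k}=\infty$. For each $k\in\Kc$, choose a list of $\ell_k$ paths in $\Omega$ as a function of $\omega^0,\dots,\omega^k$. Then with probability one, the window $(k,k+\ell_k]$ samples its list for infinitely many $k\in\Kc$.
\end{lemma}
\begin{proof}
Among these windows, select a maximal disjoint family of those of length one. Enlarge it to a maximal disjoint family by adding windows of length two, and so on. Every window then meets a selected window that is not longer.

A selected window of length $l$ meets at most $2l'$ windows of length $l'\ge l$, and
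\[
\sum_{l'\ge l}2l'(p/2)^{l'}\le4p^l.
\]
Therefore $\sum p^{\ell_k}=\infty$ over the selected windows. They are disjoint, and given the past, each samples its list with probability at least $p^{\ell_k}$. L\'evy's conditional Borel--Cantelli lemma \cite[Theorem 12.15]{Wi} states that adapted events occur infinitely often, almost surely, when the sum of their conditional probabilities diverges. This gives the claim.
\end{proof}

Next we describe what happens when one path is sampled repeatedly. The \emph{replay policy} $\pi^{k,\ell}$ is defined as follows. Freeze the approximations $\oV^k_t$ and start from the incumbents $R_t^k$. Given $\omega$, perform $\ell$ forward passes along $\omega$ with coefficients $\varrho^{k+1},\dots,\varrho^{k+\ell}$, updating the incumbents after each pass. Return the decisions of the last pass. We use this construction in two situations:
\begin{enumerate}[label=(R\arabic*)]
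\item $\ell=1$, when it is simply the forward pass of iteration $k+1$;
\item $\varrho^{k+1},\dots,\varrho^{k+\ell}>0$ and ties are consistent.
\end{enumerate}
In situation (R2), each state $R_t$ with $t<T$ is determined by the data of its subproblem. Any remaining ties in $x_t$ affect neither these states nor the costs, and we break them lexicographically. By induction on $t$, the states of all $\ell$ passes at stage $t$ depend only on $\omega_{[t]}$. Hence $\pi^{k,\ell}$ is a policy in both situations.

\begin{lemma}\label{l:settle}
There is a number $H$, depending only on the problem, the matrices $Q_t$ and the frozen approximations, with the following property. In situations (R1) and (R2), the policy $\pi^{k,\ell}$ is greedy whenever $(k,k+\ell]$ has mass greater than $TH$.
\end{lemma}
\begin{proof}
Fix $t<T$ and $\omega_t$, and let
\[
\psi(R,y)=\min\big\{\langle c_t,x\rangle+\oV_t^k(B_tx,I_t):\ x\in\Xc_t(R,\omega_t),\ Q_t^{1/2}B_tx=y\big\}.
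\]
This function is polyhedral in $(R,y)$, so it is a maximum of finitely many affine functions on a polyhedron. The set $\partial_y\psi(R,y)$ is determined by the active pieces and constraints. It therefore ranges over finitely many closed sets as $R$, $y$, $t$ and $\omega_t$ vary. Let $\gamma>0$ be a lower bound on the distance from the origin to those sets that do not contain it. Let $D_Q$ bound the diameters of the sets $Q_t^{1/2}\Rc_t$, and put $H=D_Q/\gamma$.

\emph{One stage.} Consider $n$ consecutive passes with positive coefficients and the same incoming state $R$. Number them $1,\dots,n$, put $\sigma_i=\lambda_1+\dots+\lambda_i$, and abbreviate $\psi=\psi(R,\cdot)$. The points $y_i=Q_t^{1/2}R_t$ produced by these passes satisfy
\[
s_i:=(y_{i-1}-y_i)/\lambda_i\in\partial\psi(y_i),
\]
where $y_0$ corresponds to the initial incumbent. Hence $\psi(y_{i-1})-\psi(y_i)\ge\lambda_i\|s_i\|^2$ for $i\ge2$.

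Suppose that the last decision is not greedy. Then none of $y_1,\dots,y_n$ minimizes $\psi$, so $\|s_i\|\ge\gamma$ for all $i$. If $y^*$ is a minimizer, then
\[
\langle s_i,y_i-y^*\rangle\ge\psi(y_i)-\psi(y_n)\ge\gamma^2(\sigma_n-\sigma_i),
\]
and so
\[
\|y_{i-1}-y^*\|^2-\|y_i-y^*\|^2=\lambda_i^2\|s_i\|^2+2\lambda_i\langle s_i,y_i-y^*\rangle\ge\gamma^2\big[\lambda_i^2+2\lambda_i(\sigma_n-\sigma_i)\big].
\]
Summing over $i$ gives $D_Q^2\ge\gamma^2\sigma_n^2$, that is, $\sigma_n\le H$. The case $n=1$ proves the lemma in situation (R1), because a pass with coefficient zero is also greedy.

\emph{All stages.} Consider situation (R2). Once some $y_n$ minimizes $\psi$, pass $n$ and all later passes with the same incoming state have the same set of minimizers. It consists of the greedy decisions with $Q_t^{1/2}B_tx=y_n$. By consistency of ties, these passes return the same $R_t$.

Let $j_{-1}=k+1$, and let $j_t$ be the first pass from $j_{t-1}$ on in which stage $t$ is greedy. By induction, the incoming state of stage $t$ is constant from pass $j_{t-1}$ on. The passes from $j_{t-1}$ on in which stage $t$ is not yet greedy have total mass at most $H$. Thus, if the whole window has mass greater than $TH$, then $j_{T-1}\le k+\ell$. Stage $T$ is always greedy.
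\end{proof}

\begin{theorem}\label{t:main}
Suppose that Algorithm~\ref{a:1} satisfies the following assumptions:
\begin{enumerate}
\item The backward pass satisfies condition (a) or (b) of Lemma~\ref{l:finite}.
\item If $\liminf_k\varrho^k>0$, then ties are consistent.
\end{enumerate}
If $\{\varrho^k\}$ is admissible, then with probability one the approximations are optimal after finitely many iterations, and some replay policy is an optimal policy.

Conversely, suppose that $\{\varrho^k\}$ is not admissible, and let $\theta>0$. Then there is a problem with $T=2$, two scenarios and a one--dimensional resource, on which the method with $Q_t=\Id$ and basic dual solutions satisfies
\[
\Pb\Big(\sup_k\uV_0^k<v^*\Big)\ge1-\theta.
\]
\end{theorem}

When $\varrho^k\to0$, the sequence is admissible and Assumption 2 is void. Thus Theorem~\ref{t:main} contains both convergence theorems of \cite{AP}.

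\begin{proof}
\emph{Sufficiency.} Let $M\ge1$ be an integer. Admissibility implies that every $\ell_k(M)$ is finite. If $\liminf_k\varrho^k=0$, let $\Kc=\{k:\ell_k(M)=1\}$. Otherwise, let $\Kc$ be the set of all $k$ after which the coefficients are positive. In both cases $\sum_{k\in\Kc}(p/2)^{\ell_k(M)}=\infty$, and $\pi^{k,\ell_k(M)}$ falls under (R1) or (R2) for $k\in\Kc$.

Let $\hat\omega^k\in\Omega$ be a path on which this policy has the largest total residual $\sum_tr_t$ with respect to $\oV^k$. The path is a function of $\omega^0,\dots,\omega^k$. By Lemma~\ref{l:runs}, the following holds with probability one for all integers $M$ simultaneously: for infinitely many $k\in\Kc$, every iteration in $(k,k+\ell_k(M)]$ samples $\hat\omega^k$.

Fix such a realization. By Lemma~\ref{l:finite}, the approximations do not change after some iteration $k_1$. Let $H$ be their constant in Lemma~\ref{l:settle}. Choose $M>TH$, and choose $k\ge k_1$ for which the run above occurs. Put $\ell=\ell_k(M)$ and $\pi=\pi^{k,\ell}$.

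The approximations are constant during the run. Hence the trial points of iteration $k+\ell$ are the states of $\pi$ along $\hat\omega^k$. By \eqref{eq:basic}, the residuals vanish at these points. By the choice of $\hat\omega^k$, they vanish along every path. Lemma~\ref{l:settle} shows that $\pi$ is greedy, so Lemma~\ref{l:gap} gives
\[
v^*\le J(\pi)=\uV_0^k\le v^*.
\]

\emph{Necessity.} Suppose that the series \eqref{eq:adm} converges for some $M$ and $q$. Since $\ell_k(M)\ge1$, dominated convergence allows us to decrease $q$ until the sum is at most $\theta$.

Consider a storage device with no decision at stage 0. At stage 1 it buys $x\in[0,\xi]$ units at price 1, where $\xi=2M$ with probability $q$ and $\xi=0$ otherwise. At stage 2 it sells at most $\min\{x,M\}$ units at price 2. The resource is $x$, and
\[
V_1^*(x)=-2\min\{x,M\},\qquad v^*=-qM.
\]
The dual problem at stage 2 has two basic solutions, which give the cuts $-2x$ and $-2M$. Only the first is optimal at a trial point $x<M$.

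Iteration 0 chooses $x^0=0$. As long as all trial points are below $M$, we have $\oV_1^k(x)=-2x$ and $\uV_0^k=-2qM$. During this time, \eqref{eq:forward} gives
\[
x^k=\begin{cases}\min\{2M,\ x^{k-1}+\lambda_k\}&\text{if }\xi^k=2M,\\ 0&\text{if }\xi^k=0.\end{cases}
\]
Thus a trial point can reach $M$ only if, for some $k\ge0$, all iterations in $(k,k+\ell_k(M)]$ draw $\xi=2M$. This has probability at most $\sum_kq^{\ell_k(M)}\le\theta$. Otherwise $\uV_0^k=v^*-qM$ for all $k$.
\end{proof}

\begin{remark}
When $\liminf_k\varrho^k=0$, the proof uses only single passes. Any incumbents in $\Rc_t$ computed from earlier iterations may then be used. For arbitrary incumbents, that condition is also necessary. To see this, hold the incumbent at zero in the storage example and take $M>\limsup_k\lambda_k$. Only finitely many iterations can then reach $M$, and with positive probability they all draw $\xi=0$. The wider range in Theorem~\ref{t:main} therefore depends on the way the incumbents are updated.
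\end{remark}

For coefficients that stay in a fixed range, we can say which policy is optimal and how long it takes to find it.

\begin{theorem}\label{t:bounded}
Suppose that basic dual solutions are used, that ties are consistent, and that $0<\varrho^k\le\bar\varrho$ for all $k$. There are constants $C$ and $H$, depending only on the problem and the matrices $Q_t$, such that every integer $\ell>TH\bar\varrho$ satisfies
\[
\E\,\#\{k:\ J(\pi^{k,\ell})>\uV_0^k\}\le C\ell p^{-\ell}.
\]
In particular, with probability one $\pi^{k,\ell}$ is optimal for all large $k$. The exponential dependence on $\bar\varrho$ cannot be avoided.
\end{theorem}
\begin{proof}
Let $C$ be the number of possible cuts, and let $H$ be the largest constant of Lemma~\ref{l:settle} over the finitely many possible approximations. Then $\pi^{k,\ell}$ is always greedy.

If $J(\pi^{k,\ell})>\uV_0^k$, then some path has a positive residual. With conditional probability at least $p^\ell$, this path is sampled throughout $(k,k+\ell]$. As in the previous proof, the approximations must then change within this window. There are at most $C$ changes, and each lies in at most $\ell$ of the windows. Taking expectations gives the bound.

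For the last claim, take $\varrho^k\equiv\varrho$ in the storage example. The approximations are optimal by iteration $K$ with probability at most $Kq^{M\varrho}$. The expected time is therefore at least $\sum_{K\ge0}(1-Kq^{M\varrho})^+\ge q^{-M\varrho}/2$.
\end{proof}

\section{Beyond Linear Models}
In a convex model, the approximations need not stop changing and the proximal steps need not terminate. A different argument shows that admissibility is still the right condition.

We minimize out the local decisions, so that stage $t$ selects the next resource state $u\in Y_t(R,\omega_t)$ at a convex cost $\phi_t(R,u,\omega_t)$. The value functions and Algorithm~\ref{a:1} are defined as before. We suppress $\omega_t$ and $I_t$ when they are fixed. We assume that there are constants $D,L>0$ and $\kappa\ge0$ with the following properties.
\begin{enumerate}[label=(C\arabic*)]
\item For $R\in\Rc_{t-1}$, the set $Y_t(R)$ is a nonempty compact convex subset of a compact set $\Rc_t$ of diameter at most $D$. The Hausdorff distance between $Y_t(R)$ and $Y_t(R')$ is at most $\kappa\|R-R'\|$.
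\item For feasible pairs, $|\phi_t(R,u)-\phi_t(R',u')|\le L(\|R-R'\|+\|u-u'\|)$.
\item The functions $V_t^*$ and all cuts are $L$--Lipschitz on $\Rc_t$, and \eqref{eq:basic} holds.
\end{enumerate}
Linear problems solved with basic dual solutions satisfy these conditions for suitable constants, by Hoffman's bound \cite{Ho} and Lemma~\ref{l:finite}(a).

Put $\Lambda=L(1+2\kappa)$, and let $W$ be $L$--Lipschitz. If we replace a feasible pair $(R,z)$ by $R'$ and the projection of $z$ onto $Y_t(R')$, then $\phi_t+W$ changes by at most $\Lambda\|R-R'\|$. Hence $\uV_t^j$ and $\uV_t^*$ are $\Lambda$--Lipschitz. The error
\[
\Delta_t^j=\uV_t^*-\uV_t^j\ge0
\]
is therefore $2\Lambda$--Lipschitz in $R$. It is nonincreasing in $j$, and $\Delta_T^j=0$.

Suppose that $Q_t=\Id/\tau_t$ with $\tau_t>0$, and that the coefficients under consideration are positive. We write $\lambda_{t,j}=\tau_t/\varrho^j$ and
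\[
d_t^j=\|R_t^j-R_t^{j-1}\|,\qquad F_t^j(u)=\phi_t(R_{t-1}^j,u)+\oV_t^{j-1}(u),\qquad f_t^j=F_t^j(R_t^j).
\]
The optimality condition of the forward pass is
\begin{equation}\label{eq:opt}
\lambda_{t,j}\big[f_t^j-F_t^j(z)\big]\le\langle R_t^{j-1}-R_t^j,\ R_t^j-z\rangle\qquad\text{for all }z\in Y_t(R_{t-1}^j).
\end{equation}

\begin{lemma}\label{l:three}
Let $t<T$ and $R\in\Rc_{t-1}$.
\begin{enumerate}[label=(\roman*)]
\item If $\omega_t^j=\omega_t^{j-1}$, then $d_t^j\le2L\lambda_{t,j}+\kappa d_{t-1}^j$, where $d_{-1}^j=0$.
\item Suppose that all $j\in(a,b]$ have the same outcome $\omega_t$ and satisfy $\|R_{t-1}^j-R\|\le\delta$. Then every $z\in Y_t(R)$ satisfies
\begin{multline*}
\|R_t^b-z\|^2+\sum_{j=a+1}^b(d_t^j)^2\le\|R_t^a-z\|^2\\
+2\sum_{j=a+1}^b\Big\{\lambda_{t,j}\big[\phi_t(R,z)+\oV_t^{b-1}(z)+\Lambda\delta-f_t^j\big]+\kappa\delta d_t^j\Big\}.
\end{multline*}
\item Let $i\ge1$, $e\ge i-1$ and $\omega_t=\omega_t^i$. Then
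\begin{multline*}
\uV_t^*(R)-\Lambda\|R-R_{t-1}^i\|\le\phi_t(R_{t-1}^i,R_t^i)+V_t^*(R_t^i)\\
\le f_t^i+(\oV_t^e-\oV_t^{i-1})(R_t^i)+2L\|R_t^i-R_t^e\|+\max_{\omega_{t+1}}\Delta_{t+1}^e(R_t^e,\omega_{t+1}),
\end{multline*}
where the maximum is over the successors of $\omega_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $z$ be the projection of $R_t^{j-1}$ onto $Y_t(R_{t-1}^j)$. Then $\|z-R_t^{j-1}\|\le\kappa d_{t-1}^j$ and $\langle R_t^{j-1}-z,R_t^j-z\rangle\le0$. Together with \eqref{eq:opt}, this gives
\[
\|R_t^j-z\|^2\le\lambda_{t,j}\big[F_t^j(z)-f_t^j\big]\le2L\lambda_{t,j}\|R_t^j-z\|.
\]
The triangle inequality completes the argument.

(ii) Apply \eqref{eq:opt} to the projection $z^j$ of $z$ onto $Y_t(R_{t-1}^j)$. We have $\|z^j-z\|\le\kappa\delta$ and $F_t^j(z^j)\le\phi_t(R,z)+\oV_t^{b-1}(z)+\Lambda\delta$. Twice the right side of \eqref{eq:opt} is at most
\[
\|R_t^{j-1}-z\|^2-\|R_t^j-z\|^2-(d_t^j)^2+2\kappa\delta d_t^j.
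\]
Now sum over $j$.

(iii) The first inequality follows from the feasibility of $R_t^i$ and the Lipschitz property of $\uV_t^*$. The middle term equals $f_t^i+(V_t^*-\oV_t^{i-1})(R_t^i)$. The function $V_t^*-\oV_t^e$ is $2L$--Lipschitz. By \eqref{eq:basic}, its value at $R_t^e$ is the conditional mean of $\Delta_{t+1}^e(R_t^e,\omega_{t+1})$.
\end{proof}

\begin{theorem}\label{t:convex}
Suppose that (C1)--(C3) hold and that $Q_t\succ0$. If $\{\varrho^k\}$ is admissible, then $\uV_0^k\to v^*$ with probability one. For every other sequence, this fails on some such problem.
\end{theorem}
\begin{proof}
The storage example proves the last statement. For the first, change coordinates so that $Q_t=\Id$; this affects only the constants. Let $\eta_k$ be the supremum of $(\oV_t^j-\oV_t^k)(R,I)$ over all $j\ge k$, $t$, $I$ and $R\in\Rc_t$. The approximations are monotone, bounded and uniformly Lipschitz on compact sets. Hence $\eta_k\downarrow0$.

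\emph{Case 1: $\liminf_k\varrho^k=0$.} Fix $M$, and consider the indices $k$ with $\varrho^{k+1}\le1/M$. The policy $\pi^{k,1}$ has $g_t\le D^2/(2M)$ for $t<T$, and $g_T=0$. By Lemma~\ref{l:runs}, for infinitely many such $k$, iteration $k+1$ samples a path of largest total residual. On that path, $r_t\le(\oV_t^{k+1}-\oV_t^k)(R_t^{k+1})\le\eta_k$ by \eqref{eq:basic}. Lemma~\ref{l:gap} gives
\[
v^*-\uV_0^k\le T\big(D^2/(2M)+\eta_k\big).
\]
Let $k$ and then $M$ tend to infinity.

\emph{Case 2: $\lambda_j\le\bar\lambda<\infty$ for all $j>k_0$.} We prove the following claim by backward induction on $t$.

\emph{For each $\epsilon>0$ there are $M,\delta>0$ with this property. For every window $(a,b]$ of mass at least $M$ with $a\ge k_0$, and every history $\omega_{[t]}$ of positive probability, there is a deterministic list of paths extending $\omega_{[t]}$ such that the following holds. If the window samples this list, if $\eta_a\le\delta$, and if $\|R_{t-1}^j-R\|\le\delta$ throughout the window for some $R\in\Rc_{t-1}$, then $\Delta_t^b(R,\omega_t)\le\epsilon$.}

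The claim is trivial for $t=T$. For $t<T$, let $M'$ and $\delta'$ be the constants for stage $t+1$ and accuracy $\epsilon/2$. We may assume that $4\Lambda\delta'\le\epsilon/4$. Put $S=(N+1)(M'+\bar\lambda)$, and choose $\sigma$ so large that
\[
D^2/(2\sigma)\le\epsilon/8,\qquad (S+\bar\lambda)D^2/\sigma\le(\delta')^2/2.
\]
Set $M=\sigma+S+\bar\lambda$. We will choose $\delta\le\delta'$ at the end. The constants in $O(\delta)$ below depend on the quantities fixed so far, but not on the window or the samples.

Cut $(a,b]$ from the left into shortest pieces of mass at least $M'$, leaving a remainder of smaller mass. Assign the successors of $\omega_t$ cyclically to the pieces, and use in each piece the list given by the induction hypothesis. Fill the remainder with any paths extending $\omega_{[t]}$. Each piece has mass at most $M'+\bar\lambda$. Therefore every subwindow of mass at least $S$ contains a complete piece for each successor.

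All iterations in $(a,b]$ share the history $\omega_{[t]}$. By Lemma~\ref{l:three}(i), we have $d_t^j\le2L\lambda_j\sum_{s=0}^t\kappa^s$ for $a+1<j\le b$, and also $d_t^{a+1}\le D$. Thus, on subwindows of mass at most $M$, the terms containing $\delta$ in Lemma~\ref{l:three}(ii) sum to $O(\delta)$. Let $v=\uV_t^b(R)$. Since $\eta_a\le\delta$,
\begin{equation}\label{eq:flow}
f_t^j\ge\uV_t^{j-1}(R_{t-1}^j)\ge v-(\Lambda+1)\delta\qquad\text{for }j\in(a,b].
\end{equation}

Let $(a,a']$ be the shortest initial window of mass at least $\sigma$. Apply Lemma~\ref{l:three}(ii) to it, with a point $z$ that attains $v$. This yields an iteration $i\in(a,a']$ with
\begin{equation}\label{eq:fup}
f_t^i\le v+D^2/(2\sigma)+O(\delta).
\end{equation}

Let $(i,e]$ be the shortest window starting there with mass at least $S$. Then $e\le b$. For $j\in(i,e]$, apply Lemma~\ref{l:three}(ii) to $(i,j]$ with reference point $R_{t-1}^i$, tolerance $2\delta$ and $z=R_t^i$. We have $\phi_t(R_{t-1}^i,z)+\oV_t^{j-1}(z)\le f_t^i+\delta$. Hence \eqref{eq:flow} and \eqref{eq:fup} give
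\[
\|R_t^j-R_t^i\|^2\le(S+\bar\lambda)D^2/\sigma+O(\delta)\le(\delta')^2
\]
if $\delta$ is small enough.

The induction hypothesis now applies to the complete pieces in $(i,e]$, with reference point $R_t^i$. It gives $\Delta_{t+1}^e(R_t^i,\omega_{t+1})\le\epsilon/2$ for every successor. Consequently $\Delta_{t+1}^e(R_t^e,\omega_{t+1})\le\epsilon/2+2\Lambda\delta'$. By Lemma~\ref{l:three}(iii) and \eqref{eq:fup},
\[
\uV_t^*(R)\le v+\epsilon/8+\epsilon/2+4\Lambda\delta'+O(\delta)\le v+\epsilon
\]
if $\delta$ is small enough. This proves the claim.

At $t=0$ the incoming state is always zero. By Lemma~\ref{l:runs}, with probability one infinitely many of the windows $(k,k+\ell_k(M)]$ sample their lists. Since $\eta_k\to0$, we obtain $\lim_k\uV_0^k\ge v^*-\epsilon$ for every $\epsilon>0$.
\end{proof}

\section{Algorithmic Tuning}
We now show that the newly admitted coefficients have a property that the customary ones lack.

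\subsection{Constant Coefficients}
With a constant coefficient, the trial points can keep taking long steps only while a lower bound keeps rising. The total possible rise does not depend on the dimension. This observation gives part (a) of the next theorem, which needs no tuning. Part (b) obtains a better bound by penalizing early stages more heavily than late ones.

\begin{theorem}\label{t:free}
Suppose that (C1)--(C3) hold, let $\epsilon>0$, and consider either of the following settings.
\begin{enumerate}[label=(\alph*)]
\item $Q_t=\Id$ and $\varrho^k\equiv\varrho$, where $\varrho>0$ is arbitrary. Put
\[
\Gamma=\Big\lceil1+2\kappa+\frac{4(LT+\Lambda)}{\varrho D}\Big\rceil,\qquad
m=\Big\lceil\frac{TD(4\Lambda+\varrho D)}{\epsilon}\Big\rceil,\qquad
n=(\Gamma Nm)^{2\cdot6^T}.
\]
\item $Q_t=\Id/\tau_t$ and $\varrho^k\equiv1$, where
\[
\delta=\frac{\epsilon}{7\Lambda T},\qquad
\nu=\Big\lceil1+2\kappa+\frac{4D^2}{\delta^2}\Big\rceil,\qquad
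\tau_t=\frac{\delta}{8LN(\nu N)^{T-t-1}}.
\]
Put $n=(\nu N)^T$.
\end{enumerate}
There is a fixed list of at most $n$ paths with the following property. If a window $(a,b]$ with $a\ge0$ samples this list, then $v^*-\uV_0^b\le\epsilon$, and one of the stage--0 decisions in the window is $\epsilon$--optimal.

Hence, after the initial iteration, $n$ iterations suffice if the paths are prescribed. With the independent sampling of Algorithm~\ref{a:1}, the expected number of iterations is at most $np^{-n}$. Neither bound involves the dimension.
\end{theorem}
\begin{proof}
We define lists called \emph{blocks}. A $T$--block consists of $n_T$ repetitions of one path. For $t<T$, a $t$--block for the history $\omega_{[t]}$ has length $n_t$ and is a sequence of \emph{rounds}. Each round consists of $N$ blocks of level $t+1$, whose histories extend $\omega_{[t]}$ and include every successor of $\omega_t$. The lengths $n_t$ and tolerances $\delta_t$ are specified below. We prove the following claim by backward induction.

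\emph{If $(a,b]$ samples a $t$--block and $\|R_{t-1}^j-R\|\le\delta_t$ throughout $(a,b]$ for some $R\in\Rc_{t-1}$, then $\Delta_t^{b-1}(R,\omega_t)\le(T-t)\epsilon/T$.}

The case $t=T$ is trivial. For $t<T$, it is enough to find an iteration $i\in(a,b]$ and a round of the block, ending no later than $i$, such that
\begin{align}
\|R_t^j-R_t^{i-1}\|&\le\delta_{t+1}\qquad\text{for $j=i$ and for all $j$ in the round},\label{eq:quiet}\\
f_t^i&\le\uV_t^{b-1}(R)+\epsilon/T-\Lambda\delta_t-2L\delta_{t+1}.\label{eq:good}
\end{align}
Indeed, \eqref{eq:quiet} and the induction hypothesis give $\Delta_{t+1}^{i-1}(R_t^{i-1},\omega_{t+1})\le(T-t-1)\epsilon/T$ for every successor. Lemma~\ref{l:three}(iii) with $e=i-1$ and \eqref{eq:good} then prove the claim. For $t=0$, the middle term in that lemma shows that $R_0^i$ is $\epsilon$--optimal.

\emph{Setting (a).} Let
\[
m_T=m,\qquad m_t=\Gamma N^2m_{t+1}^6,\qquad n_t=m_t^2,\qquad\delta_t=D/m_t.
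\]
Then $n_t$ is a multiple of the length $Nn_{t+1}$ of a round. With $\beta=(\Gamma N^2)^{1/5}$ we have $\beta m_t=(\beta m_{t+1})^6$, so $n_0\le n$.

By \eqref{eq:basic}, we have $\sup\Delta_t^0\le\sup(V_t^*-\oV_t^0)\le2LD+\sup\Delta_{t+1}^0$. Hence all errors $\Delta_t^j$ are at most $2LDT$.

Split $(a,b]$ into $m_t$ windows $(a',b']$ of length $m_t$. In each of them, apply Lemma~\ref{l:three}(ii) with a point $z$ that attains $\uV_t^{b'}(R)$. Since $f_t^j\ge\uV_t^{a'}(R)-\Lambda\delta_t$ and $d_t^j\le D$, we obtain
\[
\sum_{j=a'+1}^{b'}(d_t^j)^2\le D^2+\frac{2m_t}{\varrho}\big[\uV_t^{b'}(R)-\uV_t^{a'}(R)+2\Lambda\delta_t\big]+2m_t\kappa\delta_tD.
\]
The increments of $\uV_t(R)$ telescope to at most $2LDT$. Summing over the windows therefore gives
\[
\sum_{j=a+1}^b(d_t^j)^2\le\Gamma m_tD^2.
\]
In some round, the mean of $(d_t^j)^2$ is thus at most $\Gamma D^2/m_t$. By the Cauchy--Schwarz inequality, the steps in that round have total length at most
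\[
Nm_{t+1}^2D\sqrt{\Gamma/m_t}=\delta_{t+1}.
\]
Let $i$ be the last iteration of this round. Then \eqref{eq:quiet} holds. Applying \eqref{eq:opt} to a minimizer of $F_t^i$, we get
\[
f_t^i\le\uV_t^{i-1}(R_{t-1}^i)+\varrho Dd_t^i\le\uV_t^{b-1}(R)+\Lambda\delta_t+\varrho D\delta_{t+1}.
\]
This implies \eqref{eq:good}, because $2\Lambda\delta_t+(2L+\varrho D)\delta_{t+1}\le(4\Lambda+\varrho D)D/m\le\epsilon/T$.

\emph{Setting (b).} Let $n_t=(\nu N)^{T-t}$ and $\delta_t=\delta$, so that a block has $\nu$ rounds. We have $\kappa\tau_{s-1}\le\tau_s/2$ for every stage $s\ge1$. By Lemma~\ref{l:three}(i) and induction over the stages,
\[
d_t^j\le4L\tau_t\qquad\text{for }a+1<j\le b.
\]
Hence the trial point moves by at most $2Nn_{t+1}\cdot4L\tau_t=\delta$ within any two consecutive rounds.

Let $a'$ be the end of the first round. The values $\lambda_{t,j}=\tau_t$ over $(a',b]$ sum to $\sigma=(\nu-1)\delta/(8L)$, so $D^2/(2\sigma)\le L\delta$. Apply Lemma~\ref{l:three}(ii) to $(a',b]$ with a point $z$ that attains $\uV_t^{b-1}(R)$. This yields an iteration $i\in(a',b]$ with
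\[
f_t^i\le\uV_t^{b-1}(R)+D^2/(2\sigma)+(\Lambda+4\kappa L)\delta\le\uV_t^{b-1}(R)+4\Lambda\delta.
\]
Since $7\Lambda\delta=\epsilon/T$, this implies \eqref{eq:good}. The round before the one that contains $i$ satisfies \eqref{eq:quiet}.

In both settings, a $0$--block is the required list. Under independent sampling, disjoint windows of length $n_0$ sample it independently, each with probability at least $p^{n_0}$. This gives the bound on the expectation.
\end{proof}

\begin{remark}
These bounds are very large. Their point is that they are the same in every dimension. In setting (a) with independent sampling, some exponential dependence on $1/\epsilon$ is unavoidable. Take $M=1$ and $q=1/2$ in the storage example, and multiply both prices by $4\epsilon$. The gap stays at $2\epsilon$ until a run of length at least $\varrho/(4\epsilon)$ occurs. As in Theorem~\ref{t:bounded}, this takes at least $2^{\varrho/(4\epsilon)-1}$ iterations in expectation.
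\end{remark}

\subsection{Summable Coefficients}
The coefficients used in \cite{AP} decrease geometrically, and those suggested in \cite{GLT} are geometric or equal to $1/k^2$. Classical SDDP corresponds to $\varrho^k=0$, and its dependence on the dimension is well known \cite{Ne,ZS}. None of these choices admits a bound like that of Theorem~\ref{t:free}.

\begin{theorem}\label{t:summable}
Suppose that $\sum_k\varrho^k<\infty$ and $Q_0=\Id$. Then there is a constant $C>0$ with the following property. For every $K$ there is a deterministic linear problem with $T=1$ and resource states in $\R^{2K+4}$, satisfying (C1)--(C3) with $D=\sqrt3$, $L=5C$ and $\kappa=0$, on which $v^*-\uV_0^K\ge C$.
\end{theorem}
\begin{proof}
Put $\varrho^0=0$ and
\[
\mu_j=3(\varrho^j+\varrho^{j+1})+2^{-j},\qquad\gamma_i=\sum_{j=0}^{i-1}\mu_j,\qquad C=\sum_{j\ge0}\mu_j.
\]
Index the coordinates of $\R^{K+2}$ by $0,\dots,K+1$, and let $\mathbf e_i$ be the unit vectors. For $0\le i,k\le K+1$, define $w_i,a_k\in\R^{K+2}$ by
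\[
w_{i,j}=\sqrt{\mu_j/C}\;\mathbf 1\{j\ge i\},\qquad a_{k,j}=\sqrt{\mu_jC}\;\mathbf 1\{j\le k\}.
\]
Then $\|a_k\|\le C$ and $\langle a_k,w_i\rangle=(\gamma_{k+1}-\gamma_i)^+$. The points $z_i=(\mathbf e_i,w_i)$ are at most $\sqrt3$ apart.

Stage 0 chooses $u=(u',u'')$ in the convex hull of $z_0,\dots,z_{K+1}$. Its cost is $\phi_0(u)=\gamma_{K+2}-\langle a_{K+1},u''\rangle$, so that $\phi_0(z_i)=\gamma_i$. The cost of stage 1 is
\[
V_0^*(u)=\max\{2C,h_0(u),\dots,h_K(u)\},\qquad h_k(u)=4Cu'_k+2\langle a_k,u''\rangle.
\]
All slopes have norm at most $5C$. Both stages can be written as bounded linear programs, with the second having value $V_0^*$ on a neighborhood of the polytope.

For $k\le K$, we have $h_k(z_k)>4C$, while all other pieces are at most $2C$ at $z_k$. Hence $V_0^*$ is differentiable at $z_k$, and the cut there is $h_k$.

Iteration 0 chooses $z_0$. Suppose that the trial points so far are $z_0,\dots,z_k$, with $k\le K$. The affine function $G=\phi_0+h_k$ is a minorant of $\phi_0+\oV_0^k$. Both functions equal $\gamma_{k+1}$ at $z_{k+1}$, because $h_0,\dots,h_k$ vanish there. For $i\ne k+1$,
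\[
G(z_i)-G(z_{k+1})\ge|\gamma_i-\gamma_{k+1}|\ge\min\{\mu_k,\mu_{k+1}\}>3\varrho^{k+1}.
\]
Also $|\langle z_{k+1}-z_k,z_i-z_{k+1}\rangle|\le3$. Thus the convex function $G+\frac{\varrho^{k+1}}2\|\cdot-z_k\|^2$ has a positive directional derivative at $z_{k+1}$ towards every other vertex. It follows that $z_{k+1}$ is the unique solution of \eqref{eq:forward} at iteration $k+1$.

By induction, $\uV_0^K\le\gamma_{K+1}\le C$. On the other hand, $\phi_0\ge0$ on the polytope, so $v^*\ge2C$.
\end{proof}

\section{Conclusion}
The penalty in regularized SDDP does not have to vanish. Condition \eqref{eq:adm} describes exactly which coefficients guarantee finite convergence on linear problems and asymptotic convergence on convex problems with Lipschitz data. The threshold lies at logarithmic growth. A constant coefficient is admissible, and it also gives a guarantee that is uniform in the dimension, which summable coefficients cannot give.

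These are worst--case statements, and we have not carried out numerical experiments. Theorem~\ref{t:bounded} shows that a large constant coefficient can be very slow under independent sampling, so our results do not identify the best schedule for a given application.

Several questions remain. We do not know the best exponents in Theorem~\ref{t:free}, or which vanishing but non--summable coefficients allow a dimension--free bound. The gap between prescribed and independent paths in that theorem also suggests studying sampling schemes that deliberately repeat a history over consecutive iterations.

\end{document}
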